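# The sample complexity of order selection in heavy-tailed factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed sum-linear and max-linear factor models have a discrete spectral measure, whose number of atoms is the order of the model. We determine how many observations are needed to find the order in the presence of noise, for every configuration of atoms and weights. The answer is an explicit number $N$. A selector that uses no threshold has error probability at most $\delta$ after $CN\log(2N/\delta)$ observations, in any dimension. Every noise-robust selector needs $cN\log(1/(4\delta))$ observations at that same model. The number $N$ depends on how far simultaneous large values of several factors can imitate another factor. With tail index $\alpha$, smallest weight $p$ and separation $\Delta$, its worst-case order is $p^{-(2\alpha+1)/(\alpha+1)}\Delta^{-\alpha}$. A version of the selector with no tuning parameters loses only logarithmic factors.

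**Keywords:** factor models, hidden regular variation, max-linear models, multivariate extremes, order selection, sample complexity.

## 1. Introduction

The joint extremes of a heavy-tailed random vector are summarized by its spectral measure, the limit law of its direction given that its norm is large. In sum-linear and max-linear factor models this measure has one atom for each factor [8]. The number $k$ of atoms is called the order, and it may exceed the dimension $d$.

Large observations gather near the atoms, and several authors have used clustering to locate them [1, 9, 12]. Deng, Tang and Bai [5] showed that a penalized silhouette selects the order consistently. Their theorem assumes only regular variation. It is asymptotic, it needs a threshold, and its penalty must lie below a bound that depends on the unknown atoms and weights. They ask for data-driven choices of both parameters and for finite-sample guarantees.

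Boulin and Bücher [2] recover $k$ in finite samples, with unknown margins, when each factor has a pure variable. This forces $k\le d$. The criteria in [3] count the faces of the sphere that carry mass, which is a different quantity. Zhang et al. [16] obtain minimax rates for the spectral measure in Wasserstein distance, a loss that does not control the order. We know of no earlier lower bound for order selection in these models.

We make three contributions. The main one identifies the sample complexity at each individual model. Each atom $a_j$, of weight $p_j$, has a *masking radius* $r_j$, beyond which it stands out from all combinations of the other factors. We set $N=\max_j r_j^\alpha/p_j$. Theorem 1 gives a selector that succeeds with about $N\log N$ observations and is a lower confidence bound for $k$ at every sample size. Theorem 2 shows that every model is within Kullback–Leibler divergence $C/N$ of a noisy model of smaller order.

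The second contribution is the evaluation of $N$. Suppose one factor has a small weight $p$, and $s$ is the least number of other factors that generate its direction. Then
$$N\asymp p^{-1-\frac{\alpha}{(s-1)(\alpha+1)}}.$$
Generation refers to sums in one model and to maxima in the other. The two models can therefore have the same spectral measure and polynomially different sample complexities. For $k\ge3$, the worst case over weights at least $p$ and separation at least $\Delta$ is $p^{-(2\alpha+1)/(\alpha+1)}\Delta^{-\alpha}$. For Gaussian location mixtures in fixed dimension, the corresponding rate is $p^{-2}\Delta^{-(4k-4)}$ [10].

Third, we show that masking persists under independent noise, and in the noiseless sum-linear model with standard Fréchet factors. We also give an example in which spherical $k$-means needs order $p^{-2}$ observations to locate the atoms, although $N\asymp p^{-1}$.

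Several ideas are borrowed. Simultaneous large jumps are the subject of hidden regular variation [13]. One-sided inference for the complexity of a distribution goes back to Donoho [6], and local multiscale tests are used in [7] to bound the number of modes from below. The relation between order selection and divergence from smaller models is studied in [4].

Section 2 defines the models and $N$. Section 3 presents and analyzes the selector, and Section 4 proves the lower bound. Section 5 contains the explicit rates and the comparison with clustering. Section 6 discusses limitations.

## 2. Background

### 2.1. The models

Fix $\alpha>0$. We use the Euclidean norm and write $\hat x=x/\|x\|$. The symbol $\oplus$ denotes either addition or the coordinatewise maximum. All statements cover both cases unless one is specified.

A *configuration* consists of distinct unit vectors $a_1,\dots,a_k\in[0,\infty)^d$, called atoms, and weights $p_j>0$ with $\sum_jp_j\le1$. Put
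$$F(y)=\bigoplus_{j=1}^k y_ja_j\quad(y\in[0,\infty)^k),\qquad \nu_j(dt)=p_j\,\alpha t^{-\alpha-1}\mathbf 1\{t>1\}\,dt .$$
The map $F$ is positively homogeneous, and
$$F(y\oplus y')=F(y)\oplus F(y'),\quad \|F(y)-F(y')\|\le\sum_l|y_l-y_l'|,\quad \|x\oplus u-x'\oplus u\|\le\|x-x'\|. \tag{1}$$
We write $y^{(j)}$ for $y$ with its $j$th coordinate set to zero. Let $\Delta_j=\min_{i\ne j}\|a_i-a_j\|$, with $\Delta_1=\infty$ if $k=1$.

**Definition 1.** For $M\ge1$ and $\sigma\ge0$, the class $\mathcal P_k(M,\sigma)$ consists of the models $X=F(Y)+\varepsilon$, over all configurations with $k$ atoms, in which $\|\varepsilon\|\le\sigma$ and $Y_1,\dots,Y_k\ge0$ are independent with
$$M^{-1}\nu_j\le\mathcal L(Y_j)\le M\nu_j\quad\text{on }(1,\infty). \tag{2}$$
The noise $\varepsilon$ may depend on $Y$.

Large observations accumulate exactly at the atoms, so the law of $X$ determines $k$. If $\Pr(Y_j>t)\sim p_jt^{-\alpha}$, the spectral measure is proportional to $\sum_jp_j\delta_{a_j}$.

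The class contains the models $BZ+\varepsilon$ and $(B\odot Z)\vee\varepsilon$ of [5, Section 5] with Pareto or Fréchet factors and bounded or zero noise. To see this, scale $X$ so that the columns of $B$ satisfy $\sum_j\|b_j\|^\alpha=1$, and take $a_j=\hat b_j$, $p_j=\|b_j\|^\alpha$ and $Y_j=\|b_j\|Z_j$. Unbounded noise is treated in Corollary 1.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,k,M)$. In particular, they do not depend on $d$ or on the configuration.

### 2.2. The masking radius

For a unit vector $a$, define the truncated cone
$$V(a,\theta,r)=\{x:\ \|x\|\ge r,\ \|\hat x-a\|\le\theta\}.$$
We repeatedly use the inequality $\|\hat x-\hat x'\|\le2\|x-x'\|/\|x\|$ and its consequence
$$x\in V(a,\theta,r),\ \ \|x'-x\|\le b<r\quad\Longrightarrow\quad x'\in V(a,\theta+2b/r,\ r-b). \tag{3}$$

An observation of size $r$ caused by factor $j$ typically lies within an angle of order $1/r$ of $a_j$; see [1]. We compare its probability $p_jr^{-\alpha}$ with the mass that the other factors place in such a cone. Let $\Pi_j$ be the product measure on $[0,\infty)^k$ whose $j$th factor is $\delta_0$ and whose $l$th factor is $\delta_0+\nu_l$ for $l\neq j$. Its total mass is at most $e$.

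**Definition 2.** The *background mass* at atom $j$ is
$$\beta_j(r)=\Pi_j\{y:\ F(y)\in V(a_j,2k/r,r)\}.$$
The *masking radius* of atom $j$ and the *complexity* of the configuration are
$$r_j=\sup\big(\{1\}\cup\{r\ge1:\ \beta_j(r)\ge p_jr^{-\alpha}\}\big),\qquad N=\max_{1\le j\le k}\frac{r_j^\alpha}{p_j}.$$

Thus $N$ is the sample size at which every factor is expected to exceed its masking radius once. It depends only on $\alpha$, $\oplus$ and the configuration. It is finite by Lemma 3 below.

## 3. Order selection via nested cones

### 3.1. The method

An observation caused by one factor lies near a ray. Observations caused by several factors fill a set of dimension at least two, so widening a cone around one of them captures many more. The selector tests for this difference.

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. Choose $K\ge1$, $w>0$ and $\delta\in(0,1)$, and put $L=\log_2(2n/\delta)$. For $x\ne0$ define
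$$V_{\rm in}(x)=V\Big(\hat x,\frac{w}{\|x\|},\|x\|\Big),\qquad V_{\rm out}(x)=V\Big(\hat x,\frac{K^2w}{\|x\|},\frac{\|x\|}{2}\Big).$$
Let $D(x)$ be the closed ball with center $\hat x$ and radius $K^2w/\|x\|$.

1. For each nonzero observation $x$, let $I(x)$ and $O(x)$ be the numbers of other observations in $V_{\rm in}(x)$ and $V_{\rm out}(x)$.
2. Call $x$ *certified* if $I(x)\ge\max\{L,\ O(x)/K\}$.
3. Go through the certified observations by decreasing norm. Retain $D(x)$ if it is disjoint from all balls retained so far.

The estimate $\hat k$ is the number of retained balls. Computing it takes $O(n^2d)$ operations.

**Theorem 1.** *There are constants $K_0$ and $C$, depending only on $(\alpha,k,M)$, such that the following holds for every model in $\mathcal P_k(M,\sigma)$ whenever $K\ge K_0$ and $w\ge K_0(1+\sigma)$.*

*(i) For every $n$, with probability at least $1-\delta/2$, each retained ball contains an atom. In particular $\hat k\le k$.*

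*(ii) If $n\ge C(K^2w)^\alpha NL$, then with probability at least $1-\delta$ we have $\hat k=k$, and each $a_j$ lies in a retained ball of radius at most $CK^2w\{L/(np_j)\}^{1/\alpha}$.*

We take the constants nondecreasing in $k$, so one choice of $K$ and $w$ serves all smaller orders. These two parameters only have to be large enough, and the requirement does not involve the atoms or weights. Letting them grow slowly removes all tuning.

**Corollary 1.** *Take $K=\log n$, $w=\log^2n$ and $\delta=n^{-2}$. In Definition 1, replace $\|\varepsilon\|\le\sigma$ by $\mathrm E\exp(\|\varepsilon\|/\sigma)\le2$ for some $\sigma>0$. There is $C=C(\alpha,k,M,\sigma)$ such that $\Pr(\hat k\ne k)\le3n^{-2}$ whenever $n\ge3$ and $n\ge CN\log^{4\alpha+1}n$. Hence $\hat k=k$ eventually, almost surely.*

*Proof.* Replace $\varepsilon$ by zero when its norm exceeds $3\sigma\log n$. This changes the sample with probability at most $2n^{-2}$. For large $C$, the truncated model satisfies the conditions of Theorem 1(ii). The last claim follows from the Borel–Cantelli lemma. ∎

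### 3.2. Correctness of the method

#### 3.2.1. Some deterministic estimates

Suppose $F(y)\neq0$. In the sum-linear case, say that $i$ *leads* at $y$ if $y_i\ge\|F(y)\|/k$. In the max-linear case, say that $i$ leads if the coordinates in which $F(y)$ equals $y_ia_i$ carry at least a fraction $1/k$ of $\|F(y)\|^2$. In both cases some index leads, and a leading index satisfies $y_i\ge\|F(y)\|/k$. Put
$$A_i(a,\theta,r)=\{y:\ F(y)\in V(a,\theta,r),\ i\text{ leads at }y\}.$$

Increasing a leading coordinate turns $F(y)$ toward the corresponding atom. The first lemma says that this motion cannot speed up much.

**Lemma 1.** *Let $i$ lead at $y$, and put $v_\tau=a_i\oplus\{(1-\tau)F(y^{(i)})/y_i\}$ for $\tau\in[0,1]$. For $\tau<1$, replacing $y_i$ by $y_i/(1-\tau)$ gives a point at which $i$ still leads and $F$ has direction $\hat v_\tau$. Moreover,*
$$\|\hat v_{\tau'}-\hat v_0\|\le2k\,\frac{\tau'}{\tau}\,\|\hat v_\tau-\hat v_0\|,\qquad0<\tau\le\tau'\le1.$$

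*Proof.* The vector $v_\tau$ decreases coordinatewise to $v_1=a_i$. Together with homogeneity, this gives the first claim and $1\le\|v_\tau\|\le\|v_0\|$.

Let $v^\perp$ denote the component of $v$ orthogonal to $v_0$. For nonzero $v\geq0$,
$$\|v^\perp\|/\|v\|\le\|\hat v-\hat v_0\|\le\sqrt2\,\|v^\perp\|/\|v\|.$$
It therefore suffices to show that $\|v_0\|\,\|v_{\tau'}^\perp\|\le k(\tau'/\tau)\|v_\tau^\perp\|$.

For sums, $v_{\tau'}^\perp=(\tau'/\tau)v_\tau^\perp$ and $\|v_0\|\le k$.

For maxima, $\|v_0\|\le\sqrt k$. Each coordinate of $v_0-v_\tau$ is nonnegative, concave in $\tau$, and zero at $\tau=0$. Hence $\|v_{\tau'}^\perp\|\le\|v_0-v_{\tau'}\|\le(\tau'/\tau)\|v_0-v_\tau\|$. Also, $v_0-v_\tau$ vanishes on coordinates carrying at least a fraction $1/k$ of $\|v_0\|^2$. By the Cauchy–Schwarz inequality,
$$\langle v_0-v_\tau,\hat v_0\rangle^2\le(1-1/k)\|v_0-v_\tau\|^2,$$
so $\|v_0-v_\tau\|\le\sqrt k\,\|v_\tau^\perp\|$. ∎

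It follows that the mass of a cone grows at least linearly with its angle, until the cone reaches the leading atom. Both the upper and the lower bound rest on this fact.

**Lemma 2.** *Let $\mu$ be a product of finite measures $\mu_l$ on $[0,\infty)$, with $M^{-1}\nu_i\le\mu_i\le M\nu_i$ on $(1,\infty)$. If $r>k$ and $0<\theta\le\Theta\le\|a_i-a\|$, then*
$$\mu(A_i(a,\theta,r))\le C\,\frac\theta\Theta\,\mu(A_i(a,\Theta,r)).$$

*Proof.* Put $\rho=\Theta/(9k\theta)$. The claim is trivial if $\rho<2$, so assume $\rho\ge2$. Fix all coordinates except $y_i$, and let $J\subset J'\subset(1,\infty)$ be the sections of the two sets.

Take $t_1<t_2$ in $J$ and put $\tau=1-t_1/t_2$. Lemma 1, applied at $y_i=t_1$, gives
$$\|\hat v_{\tau'}-a\|\le\theta+4k\theta\,\tau'/\tau,\qquad\tau\le\tau'\le1.$$
At $\tau'=1$ the left side is at least $9k\rho\theta$, so $\rho\tau\le1/2$. For $\tau'\in[\tau,\rho\tau]$ the right side is at most $\Theta$. Since $\|F\|$ increases with $y_i$, we get $t_1/(1-\tau')\in J'$ for all such $\tau'$.

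In the variable $\tau'=1-t_1/t$, the density of $\nu_i$ is proportional to $(1-\tau')^{\alpha-1}$, which varies by a bounded factor on $[0,1/2]$. Hence $\mu_i([t_1,t_2])\le C\mu_i(J')/(\rho-1)$. Take the supremum over $t_1,t_2$ and integrate over the other coordinates. ∎

The next lemma bounds the masking radius in terms of weights and separation.

**Lemma 3.** *For $i\ne j$, $\Delta=\|a_i-a_j\|$ and $r>k$,*
$$\Pi_j(A_i(a_j,2k/r,r))\le Cp_ir^{-\alpha}(1\vee r\Delta)^{-\alpha-1}. \tag{4}$$
*If $k\ge2$, then for every $j$,*
$$r_j\le Cp_j^{-1/(\alpha+1)}\Delta_j^{-1},\qquad(p_jN)^{1/\alpha}\ge r_j\vee\Delta_j^{-1}. \tag{5}$$

*Proof.* If $r\Delta\le4k$, then (4) follows from $y_i\ge r/k$. Otherwise Lemma 2 bounds its left side by $C(r\Delta)^{-1}\Pi_j(A_i(a_j,\Delta/2,r))$. On this last set, the direction of $F(y)$ is at distance at least $\Delta/2$ from $a_i$. That distance is also at most $2\sum_{l\ne i}y_l/r$. So $y_i\ge r/k$, and $y_l\ge r\Delta/(4k)$ for some $l\ne i$. This proves (4).

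Summing (4) over $i$ gives the first part of (5). For the second, take $i$ with $\|a_i-a_j\|=\Delta_j$, and let $l\in\{i,j\}$ have the smaller weight. At $r=2k/\Delta_j$, the cone $V(a_l,2k/r,r)$ contains the ray of the other atom beyond radius $r$. Hence $\beta_l(r)\ge p_lr^{-\alpha}$, and $N\ge r^\alpha/p_l\ge\Delta_j^{-\alpha}/p_j$. ∎

Now fix a model in $\mathcal P_k(M,\sigma)$ and let $P$ be the law of $X$. Away from the atoms, the outer cone has much more mass than the inner cone.

**Lemma 4.** *If $K_0$ is large enough, $K\ge K_0$, $w\ge K_0(1+\sigma)$, and $D(x)$ contains no atom, then $P(V_{\rm out}(x))\ge6K\,P(V_{\rm in}(x))$.*

*Proof.* Put $r=\|x\|$ and $\theta=w/r$, and take $K_0\geq 2k$. Since $D(x)$ misses a unit vector, $K^2\theta<2$, so $r>4k(1+\sigma)$. By (3),
$$X\in V_{\rm in}(x)\ \Rightarrow\ F(Y)\in V(\hat x,2\theta,3r/4),\qquad F(Y)\in V(\hat x,K^2\theta/2,3r/4)\ \Rightarrow\ X\in V_{\rm out}(x).$$
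Apply Lemma 2 to $\mu=\mathcal L(Y)$ and sum over $i$. This gives $P(V_{\rm in}(x))\le CK^{-2}P(V_{\rm out}(x))$. ∎

For $\lambda\in(0,1]$, let $T_\lambda y$ be obtained from $\lambda y$ by setting to zero all coordinates that are at most $1$. Then
$$\|F(T_\lambda y)-\lambda F(y)\|\le k. \tag{6}$$
In one coordinate, the image of $\nu_l$ under $T_\lambda$ equals $\lambda^\alpha\nu_l$ on $(1,\infty)$. We use this scaling to show that beyond the masking radius, a narrow cone around $a_j$ has mass of the order contributed by factor $j$ alone.

**Lemma 5.** *If $1/R\le\theta\le1/(8kr_j)$, then $\Pr\{F(Y)\in V(a_j,\theta,R)\}\le Cp_jR^{-\alpha}$.*

*Proof.* By (2), $\Pr(Y_j>R/2)\le Cp_jR^{-\alpha}$. Suppose instead that $Y_j\le R/2$ and $x=F(Y)\in V(a_j,\theta,R)$. Put $\ell=\|x\|$ and $u=F(Y^{(j)})$, so that $\|u\|\ge\ell/2$.

For sums, $\|u-(\ell-Y_j)a_j\|\le\theta\ell$. For maxima, a coordinate $m$ with $x_m>u_m$ has $x_m=Y_ja_{jm}$, and therefore
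$$x_m-u_m\le Y_ja_{jm}\le|x_m-\ell a_{jm}|.$$
This gives $\|u-\ell a_j\|\le2\theta\ell$. In both cases $u\in V(a_j,4\theta,R/2)$.

Let $\rho=1/(4\theta)\ge2kr_j$ and $\lambda=4\rho/R\le1$. By (3) and (6), $F(T_\lambda Y^{(j)})\in V(a_j,2k/\rho,\rho)$. Away from the origin, the law of $T_\lambda Y^{(j)}$ is at most $M^k\lambda^\alpha\Pi_j$. Since $\rho>r_j$, the remaining probability is at most
$$M^k\lambda^\alpha\beta_j(\rho)\le M^k\lambda^\alpha p_j\rho^{-\alpha}=4^\alpha M^kp_jR^{-\alpha}.\qquad∎$$

#### 3.2.2. Proof of Theorem 1

We use two Chernoff bounds for a binomial variable $G$ [14, Chapter 4]:
$$\Pr(G\ge t)\le2^{-t}\ \text{ for }t\ge6\,\mathrm EG,\qquad\Pr(G\le\mathrm EG/2)\le e^{-\mathrm EG/8}. \tag{7}$$

(i) Condition on one observation being $x$, where $D(x)$ contains no atom, and on $O(x)$. By Lemma 4, $I(x)$ is then binomial with mean at most $O(x)/(6K)$. By (7), $x$ is certified with probability at most $2^{-L}=\delta/(2n)$. So, with probability at least $1-\delta/2$, the ball of every certified observation contains an atom. The retained balls are disjoint, hence $\hat k\le k$.

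(ii) Fix $j$ and define $R$ by $np_jR^{-\alpha}=\Lambda L$, where $\Lambda$ is a large constant chosen below. The second inequality in (5) also holds for $k=1$. If the constant in the sample size condition is large compared with $\Lambda$, it gives
$$R\ge40kK^2w\,(r_j\vee\Delta_j^{-1}). \tag{8}$$

Put $u_0=(2M)^{1/\alpha}$ and $b=ku_0+\sigma$. We may assume $w\ge4b$. Call an observation *good* if $Y_l\le u_0$ for all $l\ne j$. This event has probability at least $1/2$, is independent of $Y_j$, and implies $\|X-Y_ja_j\|\le b$. Define three counts:

- $G_1$ counts the good observations with $R<Y_j\le2R$;
- $G_2$ counts the good observations with $Y_j>4R$;
- $G_3$ counts all observations with $F(Y)\in V(a_j,5K^2w/R,R/5)$.

By (2), $\mathrm EG_1$ and $\mathrm EG_2$ are at least $c_1\Lambda L$. By (8) and Lemma 5, $\mathrm EG_3\le C_1\Lambda L$. Here $c_1$ and $C_1$ depend only on $(\alpha,k,M)$. Take $K_0\ge12C_1/c_1$ and $\Lambda$ large. Then (7) shows that, with probability at least $1-\delta/(2k)$,
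$$G_1\ge1,\qquad G_2\ge\max\{L,\ G_3/K\}. \tag{9}$$

Let $x$ be counted by $G_1$. Then $R/2\le\|x\|\le3R$ and $\|\hat x-a_j\|\le2b/\|x\|$. An observation $x'$ counted by $G_2$ has $\|x'\|\ge3R$ and $\|\hat x'-a_j\|\le2b/\|x\|$. It therefore lies in $V_{\rm in}(x)$, so $I(x)\ge G_2$. Also $V_{\rm out}(x)\subset V(a_j,3K^2w/R,R/4)$, so $O(x)\le G_3$ by (3).

Thus $x$ is certified. Its ball contains $a_j$ and has radius $\eta\le2K^2w/R<\Delta_j/4$.

Now suppose that the event in (i) holds and that (9) holds for every $j$. Either $D(x)$ is retained, or it meets a retained ball of radius at most $\eta$. In both cases some retained ball of radius at most $\eta$ lies within distance $4\eta$ of $a_j$. This ball contains an atom, and the only possible one is $a_j$. Distinct atoms thus lie in distinct retained balls, which proves (ii). ∎

## 4. A matching lower bound and the error exponent

We now show that a factor can be removed from any model at an information cost equal to its mass beyond the masking radius.

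**Theorem 2.** *Let $k\ge2$. There is $C_0=C_0(\alpha,k,M)$ with the following property. For every $P\in\mathcal P_k(M,\sigma)$ and every $j$, there is $Q\in\mathcal P_{k-1}(C_0,\sigma+C_0)$, with configuration $(a_l,p_l)_{l\ne j}$, such that*
$$\mathrm{KL}(Q\,\|\,P)\le C_0\,p_jr_j^{-\alpha}.$$

To combine the two theorems, fix $M'\ge M\vee C_0$ and $\sigma'\ge\sigma+C_0$. Call a selector *$\delta$-honest* if it overestimates the order with probability at most $\delta$ at every model in $\bigcup_{m\le k}\mathcal P_m(M',\sigma')$. Let $n^*(P,\delta)$ be the least sample size at which some $\delta$-honest selector is correct under $P$ with probability at least $1-\delta$. This selector may be designed with knowledge of $P$.

**Corollary 2.** *For $k\ge2$, every $P\in\mathcal P_k(M,\sigma)$ and every $\delta\in(0,1/4)$,*
$$cN\log\frac1{4\delta}\ \le\ n^*(P,\delta)\ \le\ CN\log\frac{2N}\delta .$$
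*The selector of Section 3 attains the upper bound for all $P$ at once. Moreover,*
$$\frac cN\le\inf\Big\{\mathrm{KL}(Q\,\|\,P):\ Q\in\bigcup_{m<k}\mathcal P_m(M',\sigma')\Big\}\le\frac CN .$$
*Here the constants also depend on $M'$ and $\sigma'$.*

*Proof.* The upper bound on $n^*$ is Theorem 1. For any selector $\tilde k$ and any $Q$, the Bretagnolle–Huber inequality [15, Chapter 2] gives
$$P^n(\tilde k<k)+Q^n(\tilde k\ge k)\ge\tfrac12\exp\{-n\,\mathrm{KL}(Q\,\|\,P)\}.$$
Theorem 2, with $j$ attaining $N$, yields the lower bound on $n^*$ and the upper bound on the infimum.

For the remaining bound, apply the same inequality to $\hat k$ with $\delta=2n\exp(-cn/N)$. If $c$ is small and $n$ is large, Theorem 1 bounds the left side by $2\delta$. Let $n\to\infty$. ∎

The bounds on $n^*$ agree up to constants when $\delta\le1/(8N)$. In the language of large deviations, the best error exponent is of order $1/N$ per observation of the full sample.

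The proof of Theorem 2 replaces factor $j$ by extra jumps of the other factors. The next lemma shows that such jumps change the law of those factors only a little. For measures $\mu$ and $\mu'$, write $\mu\oplus\mu'$ for the image of $\mu\otimes\mu'$ under $\oplus$. Put $\Gamma=\mathcal L(Y^{(j)})$ and $\Pi=\Pi_j$.

**Lemma 6.** *We have $\Gamma\oplus\Pi\le C\Gamma$. If $\phi\ge0$ and $h$ is the density of $\Gamma\oplus(\phi\Pi)$ with respect to $\Gamma$, then $\int h^2\,d\Gamma\le C\int\phi^2\,d\Pi$.*

*Proof.* Split $\mathcal L(Y_l)\oplus\nu_l$ according to which of the two operands is larger. The larger operand exceeds $1$, and on $(1,\infty)$ both measures are at most $M\nu_l$. Given the smaller operand, the operation either fixes the larger one or translates it by at most its own size. Hence
$$\mathcal L(Y_l)\oplus\nu_l\le2^{\alpha+2}M\nu_l\le C\mathcal L(Y_l).$$
Taking products gives the first claim.

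The density of $\Gamma\oplus(\phi\Pi)$ with respect to $\Gamma\oplus\Pi$ is the conditional expectation of $\phi(z)$ given $y\oplus z$ under $\Gamma(dy)\Pi(dz)$. Jensen's inequality and the first claim give the second. ∎

*Proof of Theorem 2.* Let $u_0=(2M)^{1/\alpha}$, so that $\Pr(Y_j>u_0)\le p_j/2$. If $r_j\le2k$, let $Q$ be the law of $X$ given $Y_j\le u_0$, and regard the effect of $Y_j$ as noise. Then $\mathrm{KL}(Q\|P)\le-\log\Pr(Y_j\le u_0)\le p_j$, which suffices.

Assume now that $r_j>2k$. Choose $r\in(r_j/2,r_j]$ with $\beta_j(r)\ge p_jr^{-\alpha}$, and then $i\ne j$ with
$$\Pi(A_i(a_j,2k/r,r))\ge p_jr^{-\alpha}/k. \tag{10}$$
Put $\Delta=\|a_i-a_j\|$. By (4),
$$p_j\le Cp_i(1\vee r\Delta)^{-\alpha-1}. \tag{11}$$
Let $t_0=u_0\vee(10k/\Delta)$. Let $t_1$ be the first of $t_0,2t_0,4t_0,\dots$ that exceeds $r/2$, and let $\mathcal T$ be the possibly empty set of earlier terms. Then $\gamma:=\Pr(Y_j>t_1)$ is at most $1/2$ and at most $Cp_jr^{-\alpha}$.

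*Step 1: imitating factor $j$.* On $\{Y_j\le t_1\}$ we construct a vector $W$ with $W_j=0$, using only $Y_j$ and independent randomness. Let $e_i$ be the $i$th coordinate vector.

- If $Y_j\le u_0$, set $W=0$.
- If $u_0<Y_j\le t_0$, set $W=Y_je_i$.
- If $t<Y_j\le2t$ with $t\in\mathcal T$, draw $\xi$ from $\Pi$ conditioned on $E_t=A_i(a_j,2k/t,r)$. Set $W=T_\lambda\xi$, where $\lambda=Y_j/\|F(\xi)\|\le2t/r\le1$.

Since $2k/r\le2k/t\le\Delta$, Lemma 2 and (10) give
$$\Pi(E_t)\ge c\,(r/t)\,p_jr^{-\alpha}. \tag{12}$$

The error $\|F(W)-Y_ja_j\|$ is at most $u_0$, $10k$ and $5k$ in the three cases, the last by (6). Hence $Y'=Y^{(j)}\oplus W$ satisfies, by (1),
$$\|F(Y')-F(Y)\|\le C. \tag{13}$$

In the third case $W$ has at least two nonzero coordinates. Indeed, $\lambda\xi_i\ge Y_j/k>1$, so $W_i>0$. If this were the only nonzero coordinate, the error bound would give $\Delta\le10k/Y_j<\Delta$.

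*Step 2: the cost of the imitation.* Let $\omega_t$ be the law of $W$ restricted to $\{t<Y_j\le2t\}$. Let $S$ be a Borel set of vectors with at least two nonzero coordinates. The image of $\delta_0+\nu_l$ under $T_\lambda$ is at most $(1+p_l)\delta_0+\lambda^\alpha\nu_l$, so
$$\Pi(T_\lambda^{-1}S)\le e\lambda^{2\alpha}\Pi(S).$$
On $(t,2t]$, the law of $Y_j$ is at most $M\alpha p_jt^{-\alpha}\,dz/z$. Substitute $\lambda=z/\|F(\xi)\|$ for fixed $\xi$, and use Fubini's theorem and (12):
$$\omega_t(S)\le\frac{M\alpha p_jt^{-\alpha}}{\Pi(E_t)}\int_0^{2t/r}\Pi(T_\lambda^{-1}S)\,\frac{d\lambda}\lambda\le C\,(t/r)^{\alpha+1}\,\Pi(S).$$
So $\omega_t=\phi_t\Pi$, where $\phi_t\le C(t/r)^{\alpha+1}$ and $\int\phi_t\,d\Pi\le Mp_jt^{-\alpha}$. Consequently $\int\phi_t^2\,d\Pi\le C(t/r)p_jr^{-\alpha}$. The $L^2$ norms are bounded by a geometric sequence, so $\phi=\sum_{t\in\mathcal T}\phi_t$ satisfies
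$$\int\phi^2\,d\Pi\le Cp_jr^{-\alpha}. \tag{14}$$

*Step 3: the smaller model.* Let $\Gamma_0$ and $\Gamma_1$ be the laws of $Y'$ given $Y_j\le t_0$ and given $Y_j\le t_1$.

Given $Y_j\le t_0$, the vector $W$ lies on the $i$th axis. The law of $W_i$ then lies between $\delta_0/2$ and $\delta_0+2M\nu_j$, and the latter is at most $C(\delta_0+\nu_i)$ by (11). Thus $\Gamma_0$ is a product measure, and Lemma 6 gives
$$\Gamma/2\le\Gamma_0\le C\Gamma. \tag{15}$$

Define $Q$ in two stages. First draw $Y'$ from $\Gamma_0$. Then draw $X$ from the original conditional law of $X$ given $Y'$ and $\{Y_j\le t_1\}$. Since $\Gamma_0\ll\Gamma_1$, (13) gives $\|X-F(Y')\|\le\sigma+C$ almost surely. Together with (15), this shows that $Q\in\mathcal P_{k-1}(C,\sigma+C)$.

*Step 4: the divergence.* Let $P_1$ be the law of $X$ given $Y_j\le t_1$. It arises from $\Gamma_1$ through the same second stage, and $P\ge(1-\gamma)P_1$. By data processing,
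$$\mathrm{KL}(Q\|P)\le2\gamma+\mathrm{KL}(Q\|P_1)\le2\gamma+\mathrm{KL}(\Gamma_0\|\Gamma_1).$$
With $\kappa=\Pr(Y_j>t_0\mid Y_j\le t_1)\le1/2$,
$$\Gamma_1=(1-\kappa)\Gamma_0+(1-\gamma)^{-1}\,\Gamma\oplus(\phi\Pi).$$
Let $h_0$ be the density of the last term with respect to $\Gamma_0$. Its integral is $\kappa$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\Gamma_0\|\Gamma_1)=-\int\log(1+h_0-\kappa)\,d\Gamma_0\le\int h_0^2\,d\Gamma_0\le Cp_jr^{-\alpha}.$$
The last step uses (15), Lemma 6 and (14). As $r>r_j/2$, the proof is complete. ∎

## 5. Explicit rates for factor models

### 5.1. Weak factors and the worst case

For $S\subset\{1,\dots,k-1\}$, let $\mathcal K_S=\{F(y):y_l=0\text{ for }l\notin S\}$. This cone is closed, because $y_l\le\|F(y)\|$. Let $s\ge2$ be the least size of a set $S$ with $a_k\in\mathcal K_S$, and put $s=\infty$ if there is no such set.

**Theorem 3.** *Fix $k\ge2$ atoms and weights $p_1,\dots,p_{k-1}$ with sum less than one. As $p=p_k\to0$,*
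$$N\asymp p^{-1-\frac{\alpha}{(s-1)(\alpha+1)}},$$
*which means $N\asymp p^{-1}$ if $s=\infty$. The implied constants may depend on the fixed atoms and weights.*

*Proof.* By (5), the indices $j<k$ contribute a bounded amount to $N$. The function $\beta_k$ does not depend on $p$. If $s=\infty$, it vanishes for large $r$, and the claim follows. If $s<\infty$, it suffices to show that for large $r$,
$$\beta_k(r)\asymp r^{-s\alpha-(s-1)}, \tag{16}$$
since then $r_k\asymp p^{-1/((s-1)(\alpha+1))}$.

For the lower bound, write $a_k=F(y^*)$, where $y^*_k=0$ and $y^*$ has exactly $s$ nonzero coordinates. Consider the vectors with the same support that lie within $\ell^1$-distance $1$ of $\{\ell y^*:2r\le\ell\le3r\}$. The map $F$ sends them into $V(a_k,2k/r,r)$. They have $s$-dimensional volume at least $cr$, and $\Pi_k$ has density at least $cr^{-s(\alpha+1)}$ on them.

For the upper bound, let $\eta>0$ be the distance from $a_k$ to $\bigcup_{|S|<s}\mathcal K_S$, and let $\theta=2k/r$ be small. Consider $y$ with $y_k=0$, $\ell=\|F(y)\|\in[\rho,2\rho)$ and $\|F(y)-\ell a_k\|\le\theta\ell$. We claim that there is a set $S$ of size $s$ with two properties:

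- $y_l\ge c\rho$ for $l\in S$;
- given the other coordinates, $(y_l)_{l\in S}$ lies within $C\theta\rho$ of one of a bounded number of segments of length at most $C\rho$.

For sums, delete the coordinates of $y$ below $\eta\ell/(2k)$. The image of the remaining vector is at distance less than $\eta\ell$ from $\ell a_k$. By Carathéodory's theorem, it lies in a cone generated by linearly independent remaining atoms, and there must be at least $s$ of these. Let $S$ index $s$ of them. A left inverse of the matrix $(a_l)_{l\in S}$ gives the segment.

For maxima, choose for each $m$ with $a_{km}>0$ an index $l(m)$ such that $F(y)_m=y_{l(m)}a_{l(m),m}$. Deleting all other coordinates of $y$ does not increase $\|F(y)-\ell a_k\|$, so at least $s$ distinct indices are chosen. The claim follows from $|y_{l(m)}a_{l(m),m}-\ell a_{km}|\le\theta\ell$.

The vectors under consideration therefore have $\Pi_k$-mass at most $C\rho^{-s(\alpha+1)}\rho(\theta\rho)^{s-1}$. Summing over $\rho=r,2r,4r,\dots$ proves (16). ∎

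For example, take $\alpha=1$, $a_1\propto(1,1,0)$ and $a_2\propto(0,1,1)$. A third factor of small weight $p$ gives the following orders for $N$.

| Direction of $a_3$ | Sum-linear | Max-linear |
|---|---|---|
| $(1,2,1)$ | $p^{-3/2}$ | $p^{-1}$ |
| $(1,1,1)$ | $p^{-1}$ | $p^{-3/2}$ |

The bounds in [5] are expressed through the smallest weight and the separation. The next theorem gives the sharp dependence on these two quantities.

**Theorem 4.** *Let $k\ge3$, $d\ge2$, $0<p\le1/(2k)$ and $0<\Delta\le1/k$. Among configurations with at most $k$ atoms, weights at least $p$ and pairwise distances at least $\Delta$, the supremum of $N$ lies between $cN^*$ and $CN^*$, where*
$$N^*=p^{-(2\alpha+1)/(\alpha+1)}\Delta^{-\alpha}.$$
*Suppose $M$ and $\sigma$ exceed constants depending only on $(\alpha,k)$, and let $\delta<1/4$. Over the corresponding models, the minimax sample size for error probability $\delta$ lies between $cN^*\log(1/(4\delta))$ and $C(1+\sigma)^\alpha N^*\log\{(1+\sigma)N^*/\delta\}$.*

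*Proof.* The upper bound on $N$ follows from (5).

For the lower bound, take $a_1=e_1$ and $a_2=e_2$. Place $a_3,\dots,a_k$ on the arc between them, starting from $a_1$ in steps of length $\Delta$. Give these atoms weight $p$, and give $a_1$ and $a_2$ weight $1/4$. The angle $\varphi$ between $a_1$ and $a_3$ satisfies $\Delta\le\tan\varphi\le2\Delta$.

For $r\ge1/\Delta$, consider the vectors $y$ supported on $\{1,2\}$ with $2r\le y_1\le3r$ and $0\le y_2-y_1\tan\varphi\le1$. In both models, $F(y)=y_1e_1+y_2e_2\in V(a_3,2k/r,r)$. Therefore
$$\beta_3(r)\ge cr^{-\alpha}(r\Delta)^{-\alpha-1}.$$
For small $p$ this gives $r_3\ge cp^{-1/(\alpha+1)}/\Delta$, so $N\ge cN^*$. For $p$ bounded below, use the second part of (5).

The minimax claim follows from Theorem 1, and from Theorem 2 and the Bretagnolle–Huber inequality applied to this configuration in $\mathcal P_k(1,0)$. The model $Q$ inherits the bounds on weights and separation. ∎

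### 5.2. Independent noise and no noise

The noise of the model $Q$ in Theorem 2 depends on its factors. The next two results show that masking also occurs without such dependence. The first applies to every configuration.

**Proposition 1.** *Let $\alpha<2$ and $k\geq2$. Suppose the independent factors satisfy (2), and $\varepsilon$ is independent of them with density $g(x)\propto e^{-\|x\|}$. Suppose $Y_j$ takes values in $\{0\}\cup(1,\infty)$ and $\Pr(Y_j=0)\ge1/2$. Then there is a model $Q$ with the same independent noise and $k-1$ independent factors, satisfying (2) with $C$ in place of $M$, such that $\mathrm{KL}(Q\|P)\le Cp_jr_j^{-\alpha}$. For $\alpha=2$, the bound holds with an extra factor $\log(2/\Delta_j)$.*

*Proof.* Follow the proof of Theorem 2 with $u_0=1$. If $r_j\le2k$, conditioning on $Y_j=0$ gives divergence at most $2Mp_j$. Otherwise, let $Q$ have density $q(x)=\int g(x-F(y))\,\Gamma_0(dy)$, and let $f_1$ be the density of $P_1$.

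For bounded $u$, we have $g(x+u)\asymp g(x)$ and $|g(x+u)-g(x)|\le C\|u\|g(x)$. Hence $f_1\ge cq$ by (13). On $\{Y_j\le t_0\}$ we also have $\|F(Y)-F(Y')\|\le\Delta Y_j$.

Define $\psi(te_i)=t\Delta p_j/p_i$ for $1<t\le t_0$, and $\psi=0$ elsewhere. Splitting at $Y_j=t_0$ gives
$$|f_1(x)-(1-\kappa)q(x)|\le C\int g(x-F(y))\,\{\Gamma\oplus((\psi+\phi)\Pi)\}(dy).$$
The Cauchy–Schwarz inequality, (15) and Lemma 6 now yield
$$\mathrm{KL}(Q\|P_1)\le\int\frac{(f_1-q)^2}{f_1}\le C\int\frac{\{f_1-(1-\kappa)q\}^2}{q}\le C\int(\psi^2+\phi^2)\,d\Pi.$$
The term with $\phi$ is bounded by (14). Since $t_0=10k/\Delta$, for $\alpha<2$ we get from (11)
$$\int\psi^2\,d\Pi=\frac{p_j^2\Delta^2}{p_i}\int_1^{t_0}\alpha t^{1-\alpha}\,dt\le C\,\frac{p_j^2\Delta^\alpha}{p_i}\le Cp_jr^{-\alpha}.$$
For $\alpha=2$, the integral contributes the logarithm. Finally, $\mathrm{KL}(Q\|P)\le2\gamma+\mathrm{KL}(Q\|P_1)$ as before. ∎

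The second result concerns a fully parametric model with no noise.

**Proposition 2.** *In the sum-linear setting of Theorem 3, let $\alpha=1$ and $s<\infty$. Let $P_p$ be the law of $\sum_{l<k}p_lZ_la_l+pZ_ka_k$, where the $Z_l$ are i.i.d. standard Fréchet. If $p\to0$ and $n=o(p^{-1-1/(2s-2)})$, then the total variation distance between $P_p^n$ and $P_0^n$ tends to zero.*

*Proof.* Constants here may depend on the fixed atoms and weights. After relabeling, $a_k=\sum_{l\le s}c_lp_la_l$ with $c_l>0$. Put $U=pZ_k$, whose density is at most $pt^{-2}$. By data processing, it suffices to compare $(Z_l+c_lU)_{l\le s}$ with $(Z_l)_{l\le s}$. Write $\|\cdot\|_2$ for the $L^2$ norm under the latter law.

Let $f(z)=z^{-2}e^{-1/z}\mathbf 1\{z>0\}$. For $u\ge0$ and $\tau\ge1$,
$$f(z-u)\le C(1+u)^2f(z),\qquad\int_\tau^{2\tau}t^{-2}f(z-c_1t)\,dt\le Cf(z). \tag{17}$$
The first bound holds because $f$ increases on $(0,1/2]$ and is of order $(1+z)^{-2}$ afterwards. In the second, the integral vanishes for $z\le c_1\tau$ and is at most $C\tau^{-2}\le Cf(z)$ for $c_1\tau<z\le4c_1\tau$. For larger $z$, we have $f(z-c_1t)\le4f(z)$.

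Given $U=t$, the likelihood ratio is $h_t(z)=\prod_{l\le s}f(z_l-c_lt)/f(z_l)$. For $t\le1$ it is bounded by (17). Since $\int f'^2/f<\infty$, it follows that $\|\partial_th_t\|_2\le C$, and so $\|h_t-1\|_2\le Ct$.

For $\tau\ge1$, (17) bounds the function $\mathrm E[h_U(z);\,\tau<U\le2\tau]$ by $Cp\tau^{2s-2}$. Its mean is at most $p/\tau$, so its norm is at most $Cp\tau^{s-3/2}$.

Let $r\asymp p^{-1/(2s-2)}$ be a power of two, and put $h(z)=\mathrm E[h_U(z)\mid U\le r]$. Summing over dyadic $\tau<r$ gives
$$\|h-1\|_2\le Cp\log(1/p)+Cpr^{s-3/2}\le C(p/r)^{1/2}.$$
Also $\Pr(U>r)\le p/r$. The total variation distance is thus at most $np/r+\{(1+Cp/r)^n-1\}^{1/2}$, which tends to zero. ∎

### 5.3. Comparison with spherical clustering

Spherical $k$-means [12] and $k$-pc [9] choose centers that minimize the total dissimilarity of the exceedance directions. The dissimilarities are $1-\langle v,v'\rangle$ and $1-\langle v,v'\rangle^2$, respectively. As in [5], we consider exact minimizers with nonempty clusters. Even when the order is known, these methods can need polynomially more data than Theorem 1.

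**Proposition 3.** *Let $X=(Z_1,Z_2,pZ_3)$ with i.i.d. standard Fréchet $Z_l$, so that $X/3$ has $N\asymp p^{-1}$. Apply either method with three centers to the observations with $\|X\|\ge u$, for any deterministic $u=u_n\ge1$. If $np^2\to0$, then the probability that each of $e_1,e_2,e_3$ is within $0.03$ of a center tends to zero.*

*Proof.* Suppose the centers are so placed. Every direction in the cluster of the center near $e_3$ has third coordinate at least $1/2$. The size of this cluster is therefore at most the number $G$ of observations with $pZ_3\ge u/2$.

Let $G'$ count the observations with $Z_1,Z_2\in[u,1.1u]$ and $pZ_3\le u/10$. Their directions have inner product at most $0.77$ with each center, and at least $0.99$ with $(1,1,0)/\sqrt2$. Moving the third center to this point saves at least $G'/5$ and costs at most $G$. Optimality thus forces $G\ge\max\{1,G'/5\}$.

Put $\lambda=np/u$ and $\zeta=(np^2)^{1/3}$. Then $\mathrm EG\le2\lambda$ and $\mathrm EG'\ge cn/u^2=c\lambda^2/\zeta^3$. If $\lambda\le\zeta$, then $\Pr(G\ge1)\le2\zeta$. Otherwise $\mathrm EG'\ge c(1\vee\lambda)/\zeta$, and Markov's inequality with (7) gives $\Pr(G\ge G'/5)\le C\zeta$. ∎

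## 6. Summary and discussion

One number $N$ governs the difficulty of order selection in noisy sum-linear and max-linear models. It gives the divergence from models of smaller order and the best error exponent up to constants, and the sample complexity up to one logarithm. A selector based on nested cones attains these bounds without a threshold. Within the factor models, this answers the questions on tuning and finite-sample guarantees raised in [5].

The results have several limits.

- At a fixed confidence level, a factor $\log N$ separates the two bounds. We have not proved that it is necessary.
- The constants do not depend on $d$, but may grow exponentially with $k$. We have not optimized them or tested the selector numerically.
- The general lower bound concerns selectors that tolerate bounded noise depending on the factors. Propositions 1 and 2 remove this requirement only in the cases stated. In an exactly noiseless max-linear model, ties between coordinate ratios carry further information [11].
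- As in the theory of [5], the margins are not estimated. A rank transformation perturbs the largest observations by more than the width of our cones, so the sample complexity with unknown margins remains open.
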